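\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\Pio}{\Pi_{\mathrm{o}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\GWA}{GWA}
\DeclareMathOperator{\GWB}{GWB}
\DeclareMathOperator{\EW}{EW}
\DeclareMathOperator{\W}{W}
\DeclareMathOperator{\Id}{Id}

\title{A Short Proof of Existence and Convergence for Unbalanced OT\\
with Gromov--Wasserstein Marginal Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beier, Piening, Beinert and Steidl embed two metric measure spaces into a
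fixed compact metric space by solving a transport problem whose marginals
are penalized by Gromov--Wasserstein distances. Their main theorem states
that minimizers exist and that, as the penalty grows, they accumulate at
optimal plans between optimal isometric embeddings. We give a short,
self-contained proof under the same hypotheses. We keep the two
Gromov--Wasserstein plans as variables, so that the objective is continuous
on a compact set, and read off the optimal isometries from a single limit
point. Neither the Arzel\`a--Ascoli theorem nor any semicontinuity result
for transport distances is needed. For inputs without isometric embeddings,
the same argument shows that the limit selects a closest pair of best
approximations.
\end{abstract}

\section{Introduction}

Datasets from different domains often come with distances inside each
dataset, but with no distance across them. Optimal transport (OT) can
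compare such data once both sets have been placed in a common metric space.
Ideally, the placements are isometric and as close to each other as
possible, which leads to the embedded Wasserstein distance $\EW$. Since
isometric placements need not exist, \citet{BPBS2025} introduce a
relaxation $\EW_\lambda$, in which distortion is charged by
Gromov--Wasserstein (GW) terms with weight $\lambda$. Their main theorem
justifies this model: it has a solution, and its solutions recover those of
$\EW$ as $\lambda\to\infty$. This paper derives the theorem from one
compactness argument.

\subsection{Previous Work}

We first describe the existing proof and then the sources of the ideas that
enter ours.

\paragraph{Embedded Wasserstein Distances}
Minimizing a Wasserstein distance over isometric embeddings goes back to
\citet{Sturm2006}, who also varies the target space. Euclidean versions are
studied by \citet{Grave2019} and \citet{Salmona2023}. For the theorem
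considered here, the only earlier proof known to us is in
\citep[App.~A]{BPBS2025}. It has three parts. First, optimal isometries are
obtained from the Arzel\`a--Ascoli theorem and the lower semicontinuity of
the Wasserstein distance. Second, the GW terms are shown to be lower
semicontinuous in the marginals by extracting limits of optimal GW plans,
which gives existence. Third, both results are combined with the
definiteness of the GW distance to identify the limit. Afterwards, in
preparation for their algorithm, the authors rewrite the problem as a joint
minimization over three plans. That formulation is our starting point.

\paragraph{GW Plans and Penalty Methods}
The continuity of the GW objective and the fact that a plan without
distortion is induced by an isometry are due to \citet{Memoli2011}, see
also \citep{Peyre2025}. We include the standard arguments for both. Plans
with one free marginal underlie the semi-relaxed GW problem
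\citep{VincentCuaz2022}, which \citet{Clark2025} relate to embeddings into
metric spaces. Limits of the trade-off between a linear and a GW cost are
considered by \citet{Vayer2018}. The estimate that we use to pass to the
limit is the classical one for penalty methods
\citep{Courant1943,Fiacco1968}.

\subsection{Contribution}

The ingredients above are known. We use them as follows.

\noindent
1.~We prove the existence and convergence theorem
\citep[Props.~3.3 and~3.4]{BPBS2025} by taking the limit in all three plans
at once. The limits of the two GW plans are graphs of isometries, and one
chain of inequalities shows that both these isometries and the limit of the
third plan are optimal.

\noindent
2.~This removes the two preparatory results of the earlier proof. The
existence of optimal isometries \citep[Prop.~3.2]{BPBS2025} becomes a
consequence, so no topology on isometries and no semicontinuity of the
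Wasserstein distance is required. We never take a limit inside a GW
distance, so its semicontinuity is not required either.

\noindent
3.~The argument also gives the two further limit results
\citep[Props.~3.5 and~3.6]{BPBS2025}, the first in a stronger form.

\smallskip
The proofs are collected in Appendix~\ref{app:proofs}.

\section{OT-Based Distances}\label{sec:distances}

For a compact metric space $Y$, let $\p(Y)$ be the set of Borel probability
measures with the weak topology. The support of a measure is the smallest
closed set of full measure; every neighborhood of one of its points has
positive measure. We write $T_\sharp\mu$ for the push-forward, $P_1,P_2$
for the projections of a product, and $\Pi(\mu_1,\mu_2)$ for the set of
plans $\pi$ with $P_{i,\sharp}\pi=\mu_i$. The marginals depend continuously
on $\pi$ by the definition of weak convergence. Beyond elementary measure
theory and topology, we use only two facts:
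\begin{enumerate}
\item[(F1)] $\p(Y)$ is compact and metrizable
\citep[Thm.~II.6.4]{Parthasarathy1967}.
\item[(F2)] Finite sums of products $\varphi(y)\psi(y')$ of continuous
functions are uniformly dense in the continuous functions on $Y\times Y$
(Stone--Weierstrass).
\end{enumerate}

Throughout, $(Z,d_Z)$ is a nonempty compact metric space. The
\emph{Wasserstein distance} of $\mu_1,\mu_2\in\p(Z)$ is given by
\[
\W^2(\mu_1,\mu_2)\coloneqq\inf_{\pi\in\Pi(\mu_1,\mu_2)}\int d_Z^2\dx\pi,
\]
and $\Pio(\mu_1,\mu_2)$ is the set of plans attaining this infimum.

An \emph{mm-space} $\XX=(X,d_X,\xi)$ consists of a compact metric space and
a measure $\xi\in\p(X)$, whose support may be smaller than $X$. The
notation $I\colon\supp\xi\hookrightarrow Z$ means that $I$ is an
\emph{isometry}, i.e., a distance-preserving map that need not be onto. The
\emph{distortion} of $\gamma\in\p(X\times Z)$ is
\[
G_{X,Z}(\gamma)\coloneqq\iint\bigl(d_X(x,x')-d_Z(z,z')\bigr)^2
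\dx\gamma(x,z)\dx\gamma(x',z').
\]
Abbreviating the mm-space $(Z,d_Z,\mu)$ by $\mu$, the \emph{GW distance} is
given by
\[
\GW^2(\XX,\mu)\coloneqq\inf_{\gamma\in\Pi(\xi,\mu)}G_{X,Z}(\gamma).
\]
The next proposition, which goes back to \citet{Memoli2011}, describes the
isometries as the zeros of a continuous function.

\begin{proposition}\label{prop:distortion}
Let $\XX=(X,d_X,\xi)$ be an mm-space.
\begin{enumerate}
\item[(i)] $G_{X,Z}$ is continuous on $\p(X\times Z)$.
\item[(ii)] A plan $\gamma$ with first marginal $\xi$ satisfies
$G_{X,Z}(\gamma)=0$ if and only if $\gamma=(\Id,I)_\sharp\xi$ for some
$I\colon\supp\xi\hookrightarrow Z$.
\end{enumerate}
\end{proposition}

\section{Unbalanced OT With GW Penalization}\label{sec:main}

Fix mm-spaces $\XX_i=(X_i,d_{X_i},\xi_i)$, $i=1,2$. If both supports embed
isometrically into $Z$, their \emph{embedded Wasserstein distance} is
\begin{equation}\label{eq:EW}
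\EW\coloneqq\inf_{I_i\colon\supp\xi_i\hookrightarrow Z}
\W(I_{1,\sharp}\xi_1,I_{2,\sharp}\xi_2)<\infty.
\end{equation}
For arbitrary inputs and $\lambda>0$, the relaxation of \citet{BPBS2025}
reads
\begin{equation}\label{eq:relaxed}
\EW_\lambda^2\coloneqq\inf_{\pi\in\p(Z\times Z)}J_\lambda(\pi),
\qquad
J_\lambda(\pi)\coloneqq\int d_Z^2\dx\pi
+\lambda\sum_{i=1}^2\GW^2(\XX_i,P_{i,\sharp}\pi).
\end{equation}
Their main theorem consists of the following two statements. The first
makes no embedding assumption.

\begin{proposition}[Existence]\label{prop:existence}
For every $\lambda>0$, the functional $J_\lambda$ has a minimizer.
\end{proposition}

\begin{proposition}[Convergence]\label{prop:limit}
Assume that $\supp\xi_1$ and $\supp\xi_2$ embed isometrically into $Z$. Let
$\lambda_n\to\infty$, and let $\pi_n$ be any minimizer of $J_{\lambda_n}$.
Then there are isometries $I_1,I_2$ attaining the infimum in \eqref{eq:EW}
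such that a subsequence of $(\pi_n)$ converges weakly to a plan
\[
\pi\in\Pio(I_{1,\sharp}\xi_1,I_{2,\sharp}\xi_2).
\]
Moreover, $\EW_\lambda\to\EW$ as $\lambda\to\infty$.
\end{proposition}

Applied to subsequences, Proposition~\ref{prop:limit} describes every
accumulation point of $(\pi_n)$. The compactness of $Z$ is also the
standing assumption in \citep[Sec.~3]{BPBS2025}, and it cannot be dropped.
For $Z=\R$ and one-point inputs, the minimizers $\pi_n=\delta_{(n,n)}$ have
no weakly convergent subsequence.

We prove both propositions on the set of compatible triples
\[
\K\coloneqq\bigl\{t=(\pi,\gamma_1,\gamma_2):\pi\in\p(Z\times Z),\
\gamma_i\in\Pi(\xi_i,P_{i,\sharp}\pi),\ i=1,2\bigr\},
\]
equipped with the cost and the total distortion
\[
C(t)\coloneqq\int d_Z^2\dx\pi,
\qquad
D(t)\coloneqq G_{X_1,Z}(\gamma_1)+G_{X_2,Z}(\gamma_2).
\]
In these terms, \eqref{eq:relaxed} minimizes $C+\lambda D$ over $\K$, while
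\eqref{eq:EW} minimizes $C$ over the zeros of $D$. The two problems thus
share one compact domain, on which both functions are continuous. The proof
also shows that optimal GW plans for the marginals of $\pi_n$ converge,
along a subsequence, to $(\Id,I_i)_\sharp\xi_i$.

Without the embedding assumption, the zeros of $D$ are replaced by its
minimizers. A \emph{GW approximation} of $\XX_i$ is a measure attaining
\[
\GWA(\XX_i)\coloneqq\inf_{\zeta\in\p(Z)}\GW^2(\XX_i,\zeta).
\]
By \citep[Prop.~3.5]{BPBS2025}, the limiting marginals are GW
approximations. We obtain in addition that they form a closest such pair
and that the limiting plan is optimal.

\begin{proposition}\label{prop:general}
Let $\XX_1,\XX_2$ be arbitrary, let $\lambda_n\to\infty$, and let $\pi_n$
minimize $J_{\lambda_n}$. Then a subsequence of $(\pi_n)$ converges weakly
to some $\pi\in\Pio(\zeta_1,\zeta_2)$, where $(\zeta_1,\zeta_2)$ minimizes
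$\W$ among all pairs of GW approximations of $\XX_1$ and $\XX_2$.
\end{proposition}

For $\lambda\to0$, the functions $C$ and $D$ exchange their roles, and we
recover \citep[Prop.~3.6]{BPBS2025}. Here a \emph{fixed-support GW
barycenter} is a measure attaining
\[
\GWB\coloneqq\inf_{\zeta\in\p(Z)}\sum_{i=1}^2\GW^2(\XX_i,\zeta).
\]

\begin{proposition}\label{prop:zero}
Let $\XX_1,\XX_2$ be arbitrary, let $0<\lambda_n\to0$, and let $\pi_n$
minimize $J_{\lambda_n}$. Then a subsequence of $(\pi_n)$ converges weakly
to $(\Id,\Id)_\sharp\zeta$ for a fixed-support GW barycenter $\zeta$.
\end{proposition}

\section{Conclusion}

Once the GW plans are kept as variables, the relaxed embedded Wasserstein
problem is a classical penalty problem for two continuous functions on a
compact set. The existence of minimizers, the existence of optimal
isometries and the limits in $\lambda$ all follow from this description.
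Like the original theorem, our statements concern global minimizers and
give no rate of convergence for the plans. They do not address the
stationary points that a numerical solver may return.

\appendix

\section{Proofs}\label{app:proofs}

The first three proofs make up the complete proof of the main theorem.

\paragraph{Proof of Proposition~\ref{prop:distortion}}
(i) Apply (F2) with $Y=X\times Z$ to the integrand of $G_{X,Z}$. It shows
that $G_{X,Z}$ is a uniform limit on $\p(Y)$ of finite sums of the
continuous functions
$\gamma\mapsto\int\varphi\dx\gamma\int\psi\dx\gamma$.

(ii) For $\gamma=(\Id,I)_\sharp\xi$, the integrand vanishes almost
everywhere. Conversely, let $G_{X,Z}(\gamma)=0$ and
$S\coloneqq\supp\gamma$. The integrand is continuous and nonnegative, so it
vanishes on $\supp(\gamma\otimes\gamma)=S\times S$, i.e.,
\[
d_X(x,x')=d_Z(z,z')\qquad\text{for all }(x,z),(x',z')\in S.
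\]
In particular, $x=x'$ forces $z=z'$. Hence $S$ is the graph of an isometry
$I$ on $P_1(S)$. This set is compact and has full $\xi$-measure, so it
contains $\supp\xi$. Since $z=I(x)$ for $\gamma$-almost all $(x,z)$, we
have $\gamma=(\Id,I)_\sharp\xi$.
\hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:existence}}
The marginal constraints defining $\K$ are closed, so $\K$ is compact and
metrizable by (F1). The function $C$ is continuous by the definition of
weak convergence, and $D$ by Proposition~\ref{prop:distortion}(i). For
fixed $\pi$, the triples with first entry $\pi$ form a closed subset of
$\K$, which is nonempty because we may take
$\gamma_i=\xi_i\otimes P_{i,\sharp}\pi$. The definition of $\GW$ therefore
gives
\begin{equation}\label{eq:lift}
J_\lambda(\pi)=\min\bigl\{C(t)+\lambda D(t):
t\in\K\text{ has first entry }\pi\bigr\}.
\end{equation}
Thus the minimizers of $J_\lambda$ are exactly the first entries of the
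minimizers of $C+\lambda D$ on $\K$, and the latter exist by compactness.
\hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:limit}}
If the marginals of a plan $\sigma$ are isometric images of $\xi_1$ and
$\xi_2$, then $J_\lambda(\sigma)=\int d_Z^2\dx\sigma$ by
Proposition~\ref{prop:distortion}(ii). Taking the infimum over all such
$\sigma$ gives $\EW_\lambda\le\EW$. By \eqref{eq:lift}, we can extend
$\pi_n$ to $t_n\in\K$ with
\begin{equation}\label{eq:key}
C(t_n)+\lambda_nD(t_n)=\EW_{\lambda_n}^2\le\EW^2.
\end{equation}
Both summands are nonnegative, so $C(t_n)\le\EW^2$ and
$D(t_n)\le\EW^2/\lambda_n$. Along a subsequence, $t_n$ converges to some
$t=(\pi,\gamma_1,\gamma_2)\in\K$, and continuity yields
\[
C(t)\le\EW^2\qquad\text{and}\qquad D(t)=0.
\]
By Proposition~\ref{prop:distortion}(ii), we have
$\gamma_i=(\Id,I_i)_\sharp\xi_i$ with
$I_i\colon\supp\xi_i\hookrightarrow Z$. As $t\in\K$, it follows that
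$\pi\in\Pi(I_{1,\sharp}\xi_1,I_{2,\sharp}\xi_2)$, and hence
\[
\EW^2\le\W^2(I_{1,\sharp}\xi_1,I_{2,\sharp}\xi_2)
\le\int d_Z^2\dx\pi=C(t)\le\EW^2.
\]
Equality in the first step says that $(I_1,I_2)$ is optimal, and equality
in the second says that $\pi$ is optimal. Finally, \eqref{eq:key} and
$C(t_n)\to\EW^2$ give $\EW_{\lambda_n}\to\EW$ along the subsequence. Since
$\EW_\lambda$ is nondecreasing in $\lambda$, this proves the last claim.
\hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:general}}
Let $m\coloneqq\min_\K D$ and $e\coloneqq\min\{C(t):t\in\K,\ D(t)=m\}$.
Over the triples with first entry $\sigma$, the minimum of $D$ is
$\sum_i\GW^2(\XX_i,P_{i,\sharp}\sigma)$. Any two measures are the marginals
of their product, so $m=\GWA(\XX_1)+\GWA(\XX_2)$. Consequently, $\sigma$
extends to a triple with $D=m$ if and only if both of its marginals are GW
approximations, and $e$ is the infimum of $\W^2$ over pairs of GW
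approximations.

Extend $\pi_n$ to a minimizer $t_n$ of $C+\lambda_nD$ by \eqref{eq:lift}.
Comparison with a triple attaining $e$ gives
\[
C(t_n)+\lambda_n\bigl(D(t_n)-m\bigr)\le e,
\]
where both summands are again nonnegative. A subsequential limit
$t=(\pi,\gamma_1,\gamma_2)$ thus satisfies $C(t)\le e$ and $D(t)=m$. Hence
the marginals $\zeta_i\coloneqq P_{i,\sharp}\pi$ are GW approximations, and
$e\le\W^2(\zeta_1,\zeta_2)\le C(t)\le e$.
\hfill$\Box$

\paragraph{Proof of Proposition~\ref{prop:zero}}
Extend $\pi_n$ to a minimizer $t_n$ of $C+\lambda_nD$ by \eqref{eq:lift}.
Testing $J_{\lambda_n}$ with the plans $(\Id,\Id)_\sharp\eta$,
$\eta\in\p(Z)$, gives
\[
\lambda_n^{-1}C(t_n)+D(t_n)\le\GWB.
\]
A subsequential limit $t=(\pi,\gamma_1,\gamma_2)$ thus satisfies $C(t)=0$
and $D(t)\le\GWB$. The first relation means that $\pi$ is concentrated on
the diagonal, so $\pi=(\Id,\Id)_\sharp\zeta$ for some $\zeta\in\p(Z)$. The
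second yields $\sum_i\GW^2(\XX_i,\zeta)\le D(t)\le\GWB$.
\hfill$\Box$

\end{document}
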